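# EFFICIENT ESTIMATION OF TWO-LEVEL QUANTILE REGRESSION COEFFICIENT FUNCTIONS WITH TWO OR MORE PERIODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frumento, Bottai and Fernández-Val model longitudinal data by adding two parametric quantile functions, one for the within-subject response and one for the individual effect. Their main theorem requires $T\to\infty$, with $N=O(T)$ at level 1 and $N=O(T^2)$ at level 2, and its normal approximations carry a bias of order $1/T$. We construct an estimator of the same parameters that is asymptotically normal and correctly centered for every sequence $T\ge2$, bounded or not. It has the same rates, its standard errors are consistent, and the basis functions need not be differentiable. In long panels with bounded densities, its asymptotic variance is at most that of the original estimator. When the two levels have finite Fisher information, it attains the Cramér–Rao bound along every sequence $T\ge2$. Short panels require an exponential moment, and we show that no set of polynomial moments can replace it.

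*Keywords:* Longitudinal quantile regression, incidental parameters, mixed rates, Kotlarski's lemma, asymptotic efficiency.

## 1. INTRODUCTION

Longitudinal studies often follow many subjects, $N$, over few periods, $T$. This is a difficult setting for quantile regression with individual effects (Koenker, 2004), because errors in the estimated effects bias the common parameters (Neyman and Scott, 1948).

Frumento, Bottai and Fernández-Val (2021; henceforth FBF) proposed a model with parametric quantile regressions at two levels, fitted by penalized integrated loss minimization (ILM). Their Theorem 1 establishes identification as $N,T\to\infty$. It also gives normal approximations with a bias of order $1/T$, under $N=O(T)$ at level 1 and $N=O(T^2)$ at level 2. We know of no stronger distribution theory for this model.

For related fixed-effects estimators, bias corrections widen the admissible range. Hahn and Newey (2004) reach $N=o(T^3)$ in smooth models. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) reach the same range in quantile regression with unrestricted effects. Chiang and Wu also find a special class with no growth restriction. Beyhum et al. (2026) obtain exponentially small bias for discrete outcomes, with inference requiring $T\to\infty$.

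Other work holds $T$ fixed. Canay (2011) proves identification of the additive model by the deconvolution argument of Kotlarski (1967), but his estimator needs $T\to\infty$. Arellano and Bonhomme (2016) develop a random-effects approach whose identification rests on completeness conditions. Khan and Tamer (2026) obtain a $\sqrt N$ rate under a stationarity restriction that the FBF model need not satisfy.

In this paper, we remove the growth conditions and the bias from FBF's theorem by changing the estimator. We also cover fixed $T\ge 2$, allow a free intercept, and attain the information bound. Global identification and nonsingularity of the Jacobian are derived from linear rank conditions, uniformly in $T$.

The construction uses known devices. Its first step is a kernel minimum distance estimator (Briol et al., 2019). Its second step weights a continuum of moments by a regularized inverse covariance (Carrasco and Florens, 2000). That sufficiently rich moments recover likelihood efficiency for observations of fixed dimension goes back at least to Feuerverger and McDunnough (1981). Our contribution is to make these devices work for this model when the dimension of a cluster is arbitrary and the parameters converge at two rates.

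Section 2 presents the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. Appendix A proves the main theorem, and Appendix B proves two complements.

## 2. THE MODEL

### 2.1 Notation

The FBF model is
$$Y_{it}=x_{it}^\top\theta^0b(U_{it})+z_i^\top\phi^0c(V_i),\qquad i\le N,\ t\le T,\tag{1}$$
where $b$ and $c$ are known vectors of functions and all the $U_{it}$ and $V_i$ are independent $U(0,1)$ variables. We condition on the covariates, which may change with $N$. Limits are taken as $N\to\infty$ with $T=T_N\ge2$.

Some entries of the matrices $\theta$ and $\phi$ may be set to zero. The free entries form $\xi\in\mathbb R^d$. For every $\xi\in\mathbb R^d$, define
$$\eta_{it}(\xi)=x_{it}^\top\theta b(U_{it}),\qquad \alpha_i(\xi)=z_i^\top\phi c(V_i),$$
$$Y_{it}(\xi)=\eta_{it}(\xi)+\alpha_i(\xi),\qquad W_{it}(\xi)=Y_{it}(\xi)-\bar Y_i(\xi).$$
These variables are linear in $\xi$. A bar over one of them, or over $x$, denotes an average over $t$. We write $Y_i$ and $W_i$ for the $T$-vectors, and omit the argument when it is the true value $\xi^0$.

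Let $Q_x(u)=x^\top\theta^0b(u)$ and $Q_z(v)=z^\top\phi^0c(v)$. Let $\mathcal M_N$ be the set of $\xi$ for which all the functions $x_{it}^\top\theta b(\cdot)$ and $z_i^\top\phi c(\cdot)$ are nondecreasing.

### 2.2 Within and between parameters

The *between* coordinates of $\xi$ are the entries of $\phi$, together with the entries of $\theta$ that multiply a time-invariant covariate by a constant basis function. The others are *within* coordinates. We decompose any $h\in\mathbb R^d$ accordingly as $h=h_W+h_B$, and define a diagonal matrix $D$ by
$$Dh=\sqrt T\,h_W+h_B.$$
Note that $W_{it}(h)=W_{it}(h_W)$. This division is familiar from linear mixed models (Lyu and Welsh, 2022).

A between coordinate of $\theta$, such as a free intercept, is absorbed by the individual effects. It is therefore a null direction of FBF's Hessian $\bar H_\theta$, and their Assumption 1(vii) excludes it. In their theorem, the within parameter is $\theta$ and the between parameter is $\phi$.

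## 3. THE ESTIMATOR

Let $\mathcal H_k$ be the reproducing kernel Hilbert space on $\mathbb R^k$ with kernel $\exp(-\|y-y'\|^2/2)$. Let $\Phi$ be its feature map, so that $g(y)=\langle g,\Phi(y)\rangle$. We represent a cluster $y\in\mathbb R^T$ by
$$G(y)=\big(\Phi(y_1-\bar y),\dots,\Phi(y_T-\bar y),\ \Phi(\bar y),\ \Phi(y/T)\big)\in\mathcal G=\mathcal H_1^{T+1}\oplus\mathcal H_T.$$
The first $T+1$ blocks capture the two levels in long panels. The last captures their joint distribution in short panels.

Let $m_i(\xi)$ and $\Sigma_i(\xi)$ be the mean and covariance operator of $G(Y_i(\xi))$. Both are known functions of $\xi$ and the covariates. For $\lambda=\lambda_N\in(0,1]$, put
$$J_i(\xi)=\frac{\partial m_i(\xi)}{\partial\xi^\top}D^{-1},\qquad K_i(\xi)=\{\Sigma_i(\xi)+\lambda I\}^{-1}J_i(\xi).$$
With $*$ denoting the adjoint, define at each $\xi$ the $d\times d$ matrices
$$H=\frac1N\sum_iK_i^*J_i,\qquad\Omega=\frac1N\sum_iK_i^*\Sigma_iK_i,\qquad\mathcal V=H^{-1}\Omega H^{-1}.$$

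*Step 1.* Let $\tilde\xi$ be a measurable minimizer of $\sum_i\|G(Y_i)-m_i(\xi)\|^2$ over
$$\hat{\mathcal M}=\Big\{\xi\in\mathcal M_N:\ \sum_{i,t}EY_{it}(\xi)^2\le2\sum_{i,t}Y_{it}^2\Big\}.$$

*Step 2.* Set
$$\hat\xi=\tilde\xi+D^{-1}H(\tilde\xi)^{-1}\frac1N\sum_iK_i(\tilde\xi)^*\{G(Y_i)-m_i(\tilde\xi)\}.\tag{2}$$
The inverse exists with probability tending to one. Otherwise we set $\hat\xi=\tilde\xi$.

The moments $G(Y_i)-m_i(\xi^0)$ have mean exactly zero for every $T$. This is why no incidental parameter bias arises.

## 4. INFERENCE

Write $U,V$ for generic uniform variables, $b_+=(1,b^\top)^\top$ and $c_+=(1,c^\top)^\top$. Let $C_b^1$ be the class of bounded functions with a bounded continuous gradient.

**Assumption 1.**

(i) Model (1) holds, and $b$ and $c$ are continuous on $(0,1)$.

(ii) The $x_{it}$ lie in a fixed closed set $\mathcal X$, and the $z_i$ in a fixed compact set $\mathcal Z$. The functions $Q_x$ and $Q_z$ are strictly increasing for all $x\in\mathcal X$ and $z\in\mathcal Z$.

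(iii) For some $p\in(2,3]$, $E\|b(U)\|^p+E\|c(V)\|^p<\infty$ and $\sup_{N,i}T^{-1}\sum_t\|x_{it}\|^p<\infty$.

(iv) For some $\nu>0$, all large $N$ and all $h\in\mathbb R^d$,
$$\frac1{NT}\sum_{i,t}EY_{it}(h)^2\ge\nu\|h\|^2,\qquad\frac1{NT}\sum_{i,t}EW_{it}(h)^2\ge\nu\|h_W\|^2.$$

(v) Either $T\to\infty$, or $E\exp\{s\|b(U)\|+s\|c(V)\|\}<\infty$ for some $s>0$.

If the latent variables were observed, (1) would be a linear regression, and (iv) would be its pooled and within rank conditions. The moment conditions on the bases do not appear in FBF's Assumption 1. However, they hold for every basis suggested in that paper, including bounded functions, $\log u$, $\log(1-u)$ and the normal quantile function. Densities may be discontinuous or unbounded, and supports may depend on $\xi$.

The next condition is used only for efficiency.

**Assumption 2.** There is a bounded continuous map $x\mapsto s_x$ from $\mathcal X$ into vector-valued $L^2(0,1)$ such that
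$$E\{g'(Q_x(U))\,b_+(U)\}=E\{g(Q_x(U))\,s_x(U)\}\quad\text{for all }g\in C_b^1.$$
The same holds at level 2, with $Q_z$, $c_+$ and functions $s_z$.

This says that each level has finite Fisher information for its coefficients and for location. If $Q_x$ is continuously differentiable and $b_+/Q_x'$ is absolutely continuous and vanishes at both endpoints, integration by parts gives $s_x=-(b_+/Q_x')'$.

Under Assumption 2, Appendix A constructs the unique square-integrable function $S_i$ of $Y_i$ satisfying
$$E\{\nabla g(Y_i)^\top Y_i(D^{-1}h)\}=E\{g(Y_i)\,h^\top S_i\}\quad\text{for all }g\in C_b^1,\ h\in\mathbb R^d.\tag{3}$$
The left side is the derivative of $Eg(Y_i(\xi))$ in direction $D^{-1}h$. Thus $S_i$ is the score for $D\xi$, with the individual effect integrated out. The exact information per cluster is $\mathcal I=N^{-1}\sum_iES_iS_i^\top$.

To compare with ILM, write $Y_{it}(h_W)=h^\top r_{it}(U_{it})$ and $Y_{it}(h_B)=h^\top r_i(V_i)$. When the derivatives exist, put
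$$f_{it}=1/Q_{x_{it}}'(U_{it}),\qquad f_i=1/Q_{z_i}'(V_i),\qquad q_i=\sum_tE(f_{it}r_{it})\Big/\sum_tEf_{it},$$
and
$$\bar H=\lim\frac1N\sum_i\Big[\frac1T\sum_tE\{f_{it}(r_{it}-q_i)r_{it}^\top\}+E(f_ir_ir_i^\top)\Big],$$
$$\bar\Omega=\lim\frac1N\sum_i\Big[\frac1T\sum_t\operatorname{var}\int_0^{U_{it}}\{r_{it}(u)-q_i\}\,du+\operatorname{var}\int_0^{V_i}r_i(v)\,dv\Big].$$
In FBF's setting, these are $\operatorname{diag}(\bar H_\theta,\bar H_\phi)$ and $\operatorname{diag}(\bar\Omega_\theta,\bar\Omega_\phi)$, written with the finite-$T$ version of their $\sigma_i^2$. The diagonal blocks of $\mathcal V_{\rm ILM}=\bar H^{-1}\bar\Omega\bar H^{-1}$ are the variances in their theorem.

**Theorem 1.** *Let Assumption 1 hold for an arbitrary sequence $T_N\ge2$. Let $\lambda\to0$ and $\lambda N^{1/2-1/p}\to\infty$, for example $\lambda=1/\log N$. Write $\mathcal V=\mathcal V(\xi^0)$.*

*(i) For all large $N$, no other point of $\mathcal M_N$ generates the same distribution of the data as $\xi^0$.*

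*(ii) For large $N$, the matrices $\mathcal V$ are positive definite and uniformly bounded. Moreover,*
$$\mathcal V^{-1/2}\sqrt N\,D(\hat\xi-\xi^0)\to_d\mathrm N(0,I),\qquad\mathcal V^{-1/2}\,\mathcal V(\tilde\xi)\,\mathcal V^{-1/2}\to_PI.$$

*(iii) Suppose that $T\to\infty$, that $b$ and $c$ are continuously differentiable, and that $Q_x'$ and $Q_z'$ are uniformly bounded away from zero. If $\bar H$ and $\bar\Omega$ exist and $\bar H$ is nonsingular, then*
$$\limsup\ \ell^\top\mathcal V\ell\le\ell^\top\mathcal V_{\rm ILM}\,\ell\quad\text{for all }\ell\in\mathbb R^d.$$

*(iv) If Assumption 2 holds, then $\mathcal I$ is bounded, $\mathcal V-\mathcal I^{-1}\to0$, and*
$$\sqrt N\,D(\hat\xi-\xi^0)=\mathcal I^{-1}N^{-1/2}\sum_iS_i+o_P(1).$$

The within coordinates therefore have error $O_P((NT)^{-1/2})$, and the between coordinates have error $O_P(N^{-1/2})$. For every $\ell\ne0$, part (ii) gives
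$$\frac{\sqrt N\,\ell^\top(\hat\xi-\xi^0)}{\{\ell^\top D^{-1}\mathcal V(\tilde\xi)D^{-1}\ell\}^{1/2}}\to_d\mathrm N(0,1).$$
This provides confidence intervals for the entries of $\theta b(u)$ and $\phi c(v)$, including those that mix the two rates.

The variance reduction can be strict. Consider the Gaussian random-intercept model with $T\to\infty$, where $\alpha_i\sim\mathrm N(0,\phi^2)$. The entries of $\bar H$ and $\bar\Omega$ for $\phi$ are $1/(4\sqrt\pi\phi)$ and $1/(2\sqrt3\pi)-1/(4\pi)$. The ILM variance is then $(8/\sqrt3-4)\phi^2\approx0.619\,\phi^2$, whereas part (iv) gives $\phi^2/2$.

With a third period, the level-2 model is not needed to estimate the within parameters.

**Corollary 1.** *Let $T_N\ge3$ and $Y_{it}=\alpha_i+x_{it}^\top\theta^0b(U_{it})$, with arbitrary $\alpha_i$. Retain the level-1 conditions of Assumption 1, with only the second inequality in (iv). Apply Section 3 with $W_i$ in place of $Y_i$, and with the within coordinates as the only parameters. Then Theorem 1(i)–(iii) holds for those coordinates.*

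Theorem 1 cannot extend to $T=1$, where the Gaussian model identifies only the sum of the two variances. Condition (v) cannot be dropped either.

**Proposition 1.** *For each fixed $T\ge2$, there is a model satisfying Assumption 1(i)–(iv), with smooth bases that have moments of every order, in which two points of $\mathcal M_N$ generate the same distribution for every $N$.*

## 5. CONCLUSIONS

The two-level model admits centered normal inference without any relation between $N$ and $T\ge2$, and efficient inference when its information is finite. This is achieved by the estimator (2), and we make no new claim about the ILM estimator itself. The main cost is computational, since Step 1 is not convex and Step 2 solves regularized linear integral equations. Our analysis treats these calculations as exact. We have not studied their numerical approximation or the finite-sample choice of $\lambda$.

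## Appendix A - Proof of Theorem 1

### Bounds that are uniform in the panel length

Every subsequence has a further subsequence on which $T$ is constant or $T\to\infty$, so it suffices to treat these two cases. Constants $C$ do not depend on $N,T,i$ or $\lambda$. We write $\|\cdot\|_q$ for the $L^q$ norm, $|h|_D=\|Dh\|$, and $e_i=G(Y_i)-m_i(\xi^0)$.

The space $\mathcal H_k$ consists of the continuous real $L^2$ functions with $\int|\hat g(s)|^2e^{\|s\|^2/2}ds<\infty$. We use three standard facts.

- **(K1)** In every dimension, $\|\Phi(y)\|=1$, $\|\Phi'(y)v\|\le\|v\|$ and $\|\Phi''(y)(v,v')\|\le2\|v\|\|v'\|$.
- **(K2)** Elements of $\mathcal H_k$ are real analytic and vanish at infinity. Translations preserve the norm.
- **(K3)** Each $g\in C_b^1$ is, together with its gradient, a bounded pointwise limit of elements of $\mathcal H_k$. Hence $\mathcal H_k$ is dense in $L^2$ of any probability measure, and $E\Phi(X)$ determines the law of $X$.

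The first follows by differentiating the kernel, and the second by Fourier inversion. For the third, cut off $g$, mollify it, and smoothly truncate the Fourier transform.

Let $\delta_i(\xi)=\bar\eta_i(\xi)-E\bar\eta_i(\xi)$. The Marcinkiewicz–Zygmund inequality gives
$$\|\delta_i(\xi)\|_p\le C\|\xi\|/\sqrt T.\tag{4}$$
Define
$$W_{it}^\circ(\xi)=\eta_{it}(\xi)-E\bar\eta_i(\xi),\qquad\bar Y_i^\circ(\xi)=\alpha_i(\xi)+E\bar\eta_i(\xi).$$
Then $W_{it}=W_{it}^\circ-\delta_i$ and $\bar Y_i=\bar Y_i^\circ+\delta_i$ at every $\xi$. The variables $W_{i1}^\circ,\dots,W_{iT}^\circ,\bar Y_i^\circ$ are independent, and they involve the covariates only through $(x_{it},\bar x_i,z_i)$.

**Lemma 1.** *(a) For all $\xi,\xi'$, we have $\|J_i(\xi)\|\le C$ and*
$$\|G(Y_i(\xi))-G(Y_i(\xi'))\|_2+\|J_i(\xi)-J_i(\xi')\|\le C|\xi-\xi'|_D.$$
*(b) For all $a\in\mathcal G$, $\|\langle a,e_i\rangle\|_p\le C\|a\|$.*

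*(c) If nonrandom maps $a_i$ into $\mathcal G$ are $L$-Lipschitz for $|\cdot|_D$ on $\{|\xi-\xi^0|_D\le r\}$, then*
$$E\sup_{|\xi-\xi^0|_D\le r}\Big|N^{-1/2}\sum_i\langle a_i(\xi)-a_i(\xi^0),e_i\rangle\Big|\le CLr.$$

**Proof.** (a) Let $X_j(\xi)$, $j\le T+2$, be the arguments of $\Phi$ in $G(Y_i(\xi))$. Since $\sum_tW_{it}(h)^2\le\sum_t\eta_{it}(h_W)^2$, Assumption 1(iii) gives $\sum_j\|X_j(h)\|_2^2\le C|h|_D^2$. With (K1), this bounds $J_i$ and the increment of $G$. Block $j$ of $\{J_i(\xi)-J_i(\xi')\}Dh$ has norm at most $2\|X_j(\xi-\xi')\|_2\|X_j(h)\|_2$. Squaring and summing proves the remaining bound.

(b) Let $A_i$ have first $T$ blocks $\Phi(W_{it}^\circ)-E\Phi(W_{it}^\circ)$ and last two blocks zero. By Hoeffding's inequality, $\langle a,A_i\rangle$ is sub-Gaussian with scale $C\|a\|$. The centered remainder $B_i=e_i-A_i$ satisfies
$$\|B_i\|\le\sqrt T(|\delta_i|+E|\delta_i|)+4.$$
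Thus $E\|B_i\|^p\le C$ by (4), and (b) follows.

(c) We use Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8). If a continuous process on a ball of radius $r$ in $\mathbb R^d$ has sub-Gaussian increments with scale $L$ times the distance, its expected oscillation is at most $C_dLr$. This applies directly with $A_i$ in place of $e_i$. For $B_i$, symmetrize with independent random signs and condition on the $B_i$. The same inequality applies with $L$ replaced by $L(N^{-1}\sum_i\|B_i\|^2)^{1/2}$, whose expectation is at most $CL$. ∎

**Lemma 2.** *Let $T\to\infty$. For $a=(T^{-1/2}g_1,\dots,T^{-1/2}g_T,k,0)\in\mathcal G$, put $\kappa_i=T^{-1}\sum_tEg_t'(W_{it}^\circ)$. Uniformly in $i$ and in $a$ of bounded norm,*
$$\operatorname{var}\langle a,e_i\rangle=\frac1T\sum_t\operatorname{var}\{g_t(W_{it}^\circ)-\kappa_iW_{it}^\circ\}+\operatorname{var}k(\bar Y_i^\circ)+o(1).$$

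**Proof.** Let $\hat\kappa_i=\int_0^1T^{-1}\sum_tg_t'(W_{it}^\circ-s\delta_i)\,ds$. Since $\sum_tW_{it}^\circ=T\delta_i$,
$$\langle a,G(Y_i)\rangle=T^{-1/2}\sum_t\{g_t(W_{it}^\circ)-\kappa_iW_{it}^\circ\}+k(\bar Y_i)+\sqrt T\delta_i(\kappa_i-\hat\kappa_i).$$
By (K1), $|\kappa_i|$ and $|\hat\kappa_i|$ are at most $\|a\|$. Independence, (K1) and (4) give $\|\hat\kappa_i-\kappa_i\|_2\le C\|a\|/\sqrt T$. Hence $\hat\kappa_i-\kappa_i\to0$ in every $L^q$ with $q<\infty$. Since $p>2$, Hölder's inequality and (4) make the last term $o(1)$ in $L^2$. Also $\|k(\bar Y_i)-k(\bar Y_i^\circ)\|_2\le C\|a\|/\sqrt T$. The remaining summands are independent and have bounded total variance. ∎

For a random vector $X(\xi)$ that is linear in $\xi$, and $\tau\ge0$, define
$$M[X](\tau,h)=\int_0^1E\{\Phi'(X(\xi^0+s\tau h))X(h)\}\,ds.$$
For $\tau>0$, this equals $\{E\Phi(X(\xi^0+\tau h))-E\Phi(X)\}/\tau$. For $\tau=0$, it is the directional derivative. The next lemma therefore covers both global and first-order identification. Its global part is Kotlarski's argument, with analyticity used as in Evdokimov and White (2012).

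**Lemma 3.** *Fix covariate values in $\mathcal X$ and $\mathcal Z$ at which the quantile functions of $\xi^0+\tau h$ are nondecreasing. Let $X$ be either (a) $W^\circ$ or $\bar Y^\circ$, for any value of $\bar x$; or (b) the vector $Y/T$, when the exponential moment in Assumption 1(v) is finite. If $M[X](\tau,h)=0$, then $X(h)=0$ almost surely.*

**Proof.** By (K3), the hypothesis has the following meaning. If $\tau>0$, then $X+\tau X(h)$ and $X$ have the same law. If $\tau=0$, then $E\{s^\top X(h)e^{\mathrm is^\top X}\}=0$ for all $s$.

(a) If $\tau>0$, the two variables are nondecreasing functions of the same uniform variable and have the same law. They are thus equal almost surely. If $\tau=0$, uniqueness of Fourier transforms gives $E\{X(h)\mid X\}=0$. By strict monotonicity, $X$ determines the uniform variable and hence $X(h)$. So $X(h)=0$.

(b) Drop the index $i$, and write $\eta_0=\alpha$ and $\mu_j=E\eta_j(h)$ for $0\le j\le T$. Near zero, define the smooth functions
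$$\omega_j(s)=\frac1\tau\log\frac{Ee^{\mathrm is\eta_j(\xi^0+\tau h)}}{Ee^{\mathrm is\eta_j}}\ \ \text{if }\tau>0,\qquad\omega_j(s)=\frac{\mathrm isE\{\eta_j(h)e^{\mathrm is\eta_j}\}}{Ee^{\mathrm is\eta_j}}\ \ \text{if }\tau=0.$$
In both cases $\omega_j(0)=0$ and $\omega_j'(0)=\mathrm i\mu_j$. By independence, the hypothesis gives
$$\omega_0(s_1+\dots+s_T)+\sum_{t=1}^T\omega_t(s_t)=0$$
near the origin. Differentiating in $s_1$ and $s_2$ gives $\omega_0''=0$, and then $\omega_t''=0$. Therefore $\omega_j(s)=\mathrm i\mu_js$ and $\mu_0+\mu_t=0$.

Put $\chi_j=\eta_j(h)-\mu_j$. Near zero we have shown that $Ee^{\mathrm is(\eta_j+\tau\chi_j)}=Ee^{\mathrm is\eta_j}$ if $\tau>0$, and that $E(\chi_je^{\mathrm is\eta_j})=0$ if $\tau=0$. By the exponential moment, these functions are analytic in a strip around the real axis, so the identities hold for all real $s$. The argument in (a) gives $\chi_j=0$. Hence $Y_t(h)=\mu_0+\mu_t=0$. ∎

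Let $\Delta(\xi)^2=N^{-1}\sum_i\|m_i(\xi)-m_i(\xi^0)\|^2$.

**Lemma 4.** *Fix $R\ge\|\xi^0\|$. There is a constant $C$ such that, for all large $N$:*

*(a) $\Delta(\xi)\ge|\xi-\xi^0|_D/C$ for all $\xi\in\mathcal M_N$ with $\|\xi\|\le R$;*

*(b) $N^{-1}\sum_iJ_i^*\Sigma_iJ_i\succeq I/C$ at $\xi^0$.*

**Proof.** If a claim fails, then along a subsequence there are unit vectors $h_N\to h$ and points $\xi_N=\xi^0+\tau_ND^{-1}h_N\in\mathcal M_N$, with $\|\xi_N\|\le R$, such that one of the following holds:

- (A) $\tau_N>0$ and $\Delta(\xi_N)/\tau_N\to0$;
- (B) $\tau_N=0$ and $N^{-1}\sum_i\operatorname{var}\langle J_ih_N,e_i\rangle\to0$.

We use two facts about weak convergence $\Pi_N\Rightarrow\Pi$ of empirical covariate distributions. First, if $F\ge0$ is continuous, $u_N\to u$ and $\int F(w,u_N)\,d\Pi_N(w)\to0$, then $F(\cdot,u)=0$ on the support of $\Pi$. All functions used below are continuous by dominated convergence. Second, each support point is a limit of sample points, so weak monotonicity of the quantile functions passes to the limit.

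*Constant $T$.* The vectors $w_i=(x_{i1},\dots,x_{iT},z_i)$ lie in a compact set. Pass to a subsequence on which their empirical law converges to $\Pi$ and $\tau_N\to\tau$. Fix a support point $w$. In case (A), $M[Y/T](\tau,D^{-1}h)=0$ at $w$.

In case (B), the analytic function $y\mapsto\langle Jh,G(y)\rangle$ is constant on the support of $Y$ at $w$. This support contains a product of nondegenerate intervals, so the function is constant on $\mathbb R^T$. Differentiating its expectation in direction $D^{-1}h$ gives $\|Jh\|^2=0$. Again $M[Y/T](0,D^{-1}h)=0$.

Lemma 3(b) now gives $Y(D^{-1}h)=0$ throughout the support of $\Pi$. This contradicts the first rank condition.

*Diverging $T$.* Pass to a subsequence on which the empirical law of $(x_{it},\bar x_i,z_i)$ converges to $\Pi$. Second moments converge too, because $p>2$. Since $\tau_N/\sqrt T\le2R$, we may assume that $\tau_N/\sqrt T\to\tau'$. Put
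$$g_{it}=M[W_{it}](\tau_N/\sqrt T,h_{N,W}),\qquad k_i=M[\bar Y_i](\tau_N,D^{-1}h_N).$$
In case (A), the first $T+1$ blocks of $\{m_i(\xi_N)-m_i(\xi^0)\}/\tau_N$ are $T^{-1/2}g_{it}$ and $k_i$. Thus the averages of $\|g_{it}\|^2$ and $\|k_i\|^2$ tend to zero.

In case (B), these are the first blocks of $J_ih_N$, whose last block has norm $O(T^{-1/2})$. By Lemmas 1(b) and 2, the averages of
$$\min_{|\kappa|\le C}\operatorname{var}\{g_{it}(W_{it}^\circ)-\kappa W_{it}^\circ\}\qquad\text{and}\qquad\operatorname{var}k_i(\bar Y_i^\circ)$$
tend to zero.

By (K1) and (4), replacing $W_{it}$ by $W_{it}^\circ$ in the definition of $g_{it}$ changes it by at most $C(1+\|x_{it}\|)/\sqrt T$. Consequently, at each support point, $g=M[W^\circ](\tau',h_W)$ is zero in case (A), and is affine on a nondegenerate interval in case (B). By (K2), it is zero in both cases.

The point $\xi^0+\tau_Nh_{N,W}/\sqrt T$ differs from $\xi_N$ only in between coordinates, which do not affect level-1 monotonicity. Lemma 3(a) therefore gives $W^\circ(h_W)=0$ on the support. By (4) and the second rank condition, $h_W=0$.

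Now $\|h_{N,B}\|\to1$ and $\tau_N\|h_{N,B}\|\le2R$. We may thus assume that $\tau_N\to\tau$, and we have $D^{-1}h_N\to h$. Applying the same argument to $k_i$ gives $M[\bar Y^\circ](\tau,h)=0$, and hence $\bar Y^\circ(h)=0$, on the support. Since $h=h_B$, we have $Y_{it}(h)=\bar Y_i^\circ(h)$. This contradicts the first rank condition. ∎

For the variance comparisons, completing the square shows that, at $\xi^0$,
$$h^\top K_i^*J_ih\ge2\langle a,J_ih\rangle-\operatorname{var}\langle a,e_i\rangle-\lambda\|a\|^2\quad\text{for all }a\in\mathcal G.\tag{5}$$

A level-1 *test system* consists of vector functions $\psi_x\in L^2(0,1)$ and symmetric matrices $\Gamma_x$, both bounded and continuous in $x\in\mathcal X$, with two properties. First, $\iota^\top\Gamma_x\iota>0$, where $\iota=(1,0,\dots,0)^\top$. Second, for each $x$ there are vectors $g_n$ of elements of $\mathcal H_1$ such that
$$\|g_n(Q_x(U))-\psi_x(U)\|_2+\|E\{g_n'(Q_x(U))b_+(U)^\top\}-\Gamma_x\|\to0.\tag{6}$$
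Level-2 systems $(\psi_z,\Gamma_z)$ are defined likewise.

Write $Y_{it}(h_W)=v_{it}(h)^\top b_+(U_{it})$ and $Y_{it}(h_B)=v_i(h)^\top c_+(V_i)$. The coefficient vectors are linear in $h$, with $\|v_{it}(h)\|\le C\|x_{it}\|\|h\|$ and $\|v_i(h)\|\le C\|h\|$.

**Lemma 5.** *Let $T\to\infty$ and $\lambda\to0$, and take a test system at each level. For $h'\in\mathbb R^d$, put*
$$\rho_i=\frac{\sum_t\iota^\top\Gamma_{x_{it}}v_{it}(h')}{\sum_t\iota^\top\Gamma_{x_{it}}\iota},\qquad l_{it}=v_{it}(h')-\rho_i\iota,\qquad l_i=v_i(h').$$
*Uniformly in $i$ and in bounded $h,h'$, the $\rho_i$ are bounded and*
$$\begin{aligned}h^\top K_i^*J_ih\ge{}&\frac1T\sum_t\big[2l_{it}^\top\Gamma_{x_{it}}v_{it}(h)-\operatorname{var}\{l_{it}^\top\psi_{x_{it}}(U)\}\big]\\&+2l_i^\top\Gamma_{z_i}v_i(h)-\operatorname{var}\{l_i^\top\psi_{z_i}(V)\}-o(1).\end{aligned}$$

**Proof.** By Assumption 1(iii), at least half of each cluster's $x_{it}$ lie in a fixed compact set. The denominator of $\rho_i$ is therefore at least $T/C$. This bounds $\rho_i$ and gives $\|l_{it}\|\le C(1+\|x_{it}\|)$.

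Fix $\varepsilon\in(0,1)$. For a fixed $g_n$, the error in (6) is continuous in $x$. By compactness, we can choose $g_x$ from a finite collection so that the error is at most $\varepsilon$ whenever $\|x\|\le1/\varepsilon$. Set $g_x=0$ for other $x$. The errors $\varepsilon_x$ are bounded and satisfy
$$T^{-1}\sum_t(1+\|x_{it}\|)^2\varepsilon_{x_{it}}\le C\varepsilon^{p-2}.\tag{7}$$
Choose $g_z$ similarly on all of $\mathcal Z$. Take $a$ as in Lemma 2, with
$$g_t(y)=l_{it}^\top g_{x_{it}}(y+E\bar\eta_i),\qquad k(y)=l_i^\top g_{z_i}(y-E\bar\eta_i).$$
Then $\|a\|\le C_\varepsilon$ by (K2). Since $\sum_tl_{it}^\top\Gamma_{x_{it}}\iota=0$, (7) gives $|\kappa_i|\le C\varepsilon^{p-2}$. By (K1) and (4),
$$\langle a,J_ih\rangle=\frac1T\sum_tE\{g_t'(W_{it}^\circ)\eta_{it}(h_W)\}-\kappa_iE\bar\eta_i(h_W)+E\{k'(\bar Y_i^\circ)\bar Y_i(h_B)\}+O(C_\varepsilon T^{-1/2}).$$
Insert this and Lemma 2 in (5), and apply (7). The claimed bound follows with error at most $C\varepsilon^{(p-2)/2}+\lambda C_\varepsilon^2+o(1)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

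### Application to the estimator

**Part 1: Identification.** Define $R$ by $\nu R^2=4\sup_N(NT)^{-1}\sum_{i,t}EY_{it}^2$. If $\xi\in\mathcal M_N$ generates the true distribution, it reproduces the second moments. So $\|\xi\|\le R$ by Assumption 1(iv). Also $\Delta(\xi)=0$, and Lemma 4(a) gives $\xi=\xi^0$.

**Part 2: Consistency.** The variables $T^{-1}\sum_tY_{it}^2$ are independent with bounded moments of order $p/2>1$. Their average mean is at least $\nu\|\xi^0\|^2>0$. By the law of large numbers, with probability tending to one,
$$\xi^0\in\hat{\mathcal M}\subset\{\|\xi\|\le R\}.$$
On this event, Lemma 4(a) and the definition of $\tilde\xi$ give
$$C^{-1}|\tilde\xi-\xi^0|_D^2\le\Delta(\tilde\xi)^2\le\frac2N\sum_i\langle m_i(\tilde\xi)-m_i(\xi^0),e_i\rangle.$$
By Lemma 1(a,c) and Markov's inequality, the probability that this holds with $r/2<|\tilde\xi-\xi^0|_D\le r$ is at most $C/(\sqrt Nr)$. The sum over $r=2^jL/\sqrt N$, $j\ge1$, is at most $C/L$. Hence
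$$|\tilde\xi-\xi^0|_D=O_P(N^{-1/2}).\tag{8}$$

**Part 3: Asymptotic distribution.** On $\{|\xi-\xi^0|_D\le1\}$, Lemma 1(a,b) shows that the standard deviation of $\langle a,G(Y_i(\xi))\rangle$ is at most $C\|a\|$ and is $C\|a\|$-Lipschitz. So $\Sigma_i(\xi)$ is bounded and Lipschitz in operator norm. We have $\|K_i(\xi)\|\le C/\lambda$. By the resolvent identity, $K_i$ and $H$ are $C\lambda^{-2}$-Lipschitz, and $\Omega$ is $C\lambda^{-3}$-Lipschitz.

Let a tilde denote evaluation at $\tilde\xi$. Since $p\le3$, we have $\lambda^3\sqrt N\to\infty$. Thus (8) gives $\tilde H-H=o_P(1)$ and $\tilde\Omega-\Omega=o_P(1)$. Moreover, $(\Sigma_i+\lambda I)^{-2}\Sigma_i\succeq\Sigma_i/C$, so Lemma 4(b) yields
$$I/C\preceq\Omega\preceq H,\qquad0\prec\mathcal V\preceq H^{-1}\preceq CI.\tag{9}$$
The same bounds hold at $\tilde\xi$ with probability tending to one.

By (2),
$$\tilde H\sqrt ND(\hat\xi-\xi^0)=N^{-1/2}\sum_i\tilde K_i^*e_i+N^{-1/2}\sum_i\tilde K_i^*\{m_i(\xi^0)-m_i(\tilde\xi)-\tilde J_iD(\xi^0-\tilde\xi)\}.$$
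The second term is $O_P(\lambda^{-1}N^{-1/2})$ by Lemma 1(a) and (8). By Lemma 1(c) and (8), the first differs from $Z=N^{-1/2}\sum_iK_i^*e_i$ by $O_P(\lambda^{-2}N^{-1/2})$.

The vector $Z$ has mean zero and variance $\Omega$. By Lemma 1(b) and (9), the Lyapunov sum for $\Omega^{-1/2}Z$ is at most $CN^{1-p/2}\lambda^{-p}\to0$. Hence $\Omega^{-1/2}Z\to_d\mathrm N(0,I)$.

Since $H^{-1}Z=O_P(1)$ and $\tilde H^{-1}H=I+o_P(1)$, we have $\sqrt ND(\hat\xi-\xi^0)=O_P(1)$. Therefore
$$H\sqrt ND(\hat\xi-\xi^0)=Z+o_P(1).\tag{10}$$
The matrix $O=\mathcal V^{-1/2}H^{-1}\Omega^{1/2}$ is nonrandom and orthogonal. Multiplying (10) by $O\Omega^{-1/2}$ proves the normal limit.

Finally, $\tilde H^{-1}\tilde\Omega^{1/2}=O_P(1)$ by (9), and $\|\tilde\Omega^{1/2}-\Omega^{1/2}\|\le\|\tilde\Omega-\Omega\|^{1/2}$. Thus
$$A:=\Omega^{-1/2}H\tilde H^{-1}\tilde\Omega^{1/2}=\Omega^{-1/2}\tilde\Omega^{1/2}+\Omega^{-1/2}(H-\tilde H)\tilde H^{-1}\tilde\Omega^{1/2}=I+o_P(1).$$
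Since $\mathcal V^{-1/2}\tilde{\mathcal V}\mathcal V^{-1/2}=OAA^\top O^\top$, part (ii) is proved.

**Part 4: Comparison with ILM.** Take
$$\psi_x(u)=\int_0^ub_+(s)\,ds,\qquad\Gamma_x=E\{b_+(U)b_+(U)^\top/Q_x'(U)\}.$$
These are bounded and continuous in $x$, and $\iota^\top\Gamma_x\iota>0$. To check (6), approximate $b_+$ in $L^2$ by a continuous $\check b$ with compact support in $(0,1)$. Let $F_x$ be the distribution function of $Q_x(U)$, and set $g(y)=\int_0^{F_x(y)}\check b$. Then $g\in C_b^1$, with
$$g(Q_x(u))=\int_0^u\check b,\qquad g'(Q_x(u))=\check b(u)/Q_x'(u).$$
Since $1/Q_x'$ is bounded, (K3) gives (6). The same construction works at level 2.

For these systems, $\rho_i=h'^\top q_i$. Averaging Lemma 5 over $i$ gives
$$h^\top Hh\ge2h'^\top\bar Hh-h'^\top\bar\Omega h'-o(1),$$
uniformly in bounded $h,h'$. Choose $h'=\bar H^{-1}\ell$ and $h=H^{-1}\ell$, which is bounded by (9). As $\bar H$ is symmetric, this gives $\ell^\top H^{-1}\ell\le\ell^\top\mathcal V_{\rm ILM}\ell+o(1)$. Part (iii) follows from (9).

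**Part 5: Efficiency.** Fix $h$. For any real $\rho$,
$$Y_{it}(D^{-1}h)=T^{-1/2}\{v_{it}(h)-\rho\iota\}^\top b_+(U_{it})+\{v_i(h)+T^{-1/2}\rho\iota\}^\top c_+(V_i).$$
Define
$$S_i^c(\rho)=T^{-1/2}\sum_t\{v_{it}(h)-\rho\iota\}^\top s_{x_{it}}(U_{it})+\{v_i(h)+T^{-1/2}\rho\iota\}^\top s_{z_i}(V_i).$$
Applying Assumption 2 to one latent variable at a time shows that the left side of (3) equals $E\{g(Y_i)S_i^c(\rho)\}$. Thus $S_i$ exists, is unique by (K3), and satisfies
$$h^\top S_i=E\{S_i^c(\rho)\mid Y_i\}\quad\text{for every }\rho.\tag{11}$$
Taking $g=1$ in Assumption 2 shows that $s_x$ and $s_z$ have mean zero. Then (11) with $\rho=0$ bounds $\mathcal I$. We claim that
$$h^\top K_i^*J_ih\ge E(h^\top S_i)^2-o(1)\quad\text{uniformly in }i.\tag{12}$$

*Diverging $T$.* Take $\psi_x=s_x$ and $\Gamma_x=Es_xs_x^\top$. Since $Q_x(U)$ determines $U$, (K3) provides $g_n(Q_x(U))\to s_x(U)$ in $L^2$. Assumption 2 then gives (6). It also gives $\iota^\top\Gamma_x\iota>0$, on taking $g=\arctan$. Do the same at level 2.

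Apply Lemma 5 with $h'=h$. Since $\sum_tl_{it}^\top\Gamma_{x_{it}}\iota=0$, the lower bound is
$$\frac1T\sum_tl_{it}^\top\Gamma_{x_{it}}l_{it}+l_i^\top\Gamma_{z_i}l_i-o(1)=ES_i^c(\rho_i)^2-o(1).$$
Together with (11), this proves (12).

*Constant $T$.* The covariate vector $w$ of a cluster ranges over a compact set. Let $X_w=(\eta_1,\dots,\eta_T,\alpha)$, of which $Y_w$ is a fixed linear function.

We first show that the law of $X_w$ is continuous in total variation. By Assumption 2,
$$|Eg(Q_x(U)+s)-Eg(Q_x(U))|\le C|s|\sup|g|\quad\text{for }g\in C_b^1.$$
So adding independent $\mathrm N(0,\sigma^2)$ noise changes the law of $Q_x(U)$ by at most $C\sigma$ in total variation, uniformly in $x$. The smoothed laws are continuous in $x$ in total variation, and hence so are the original ones. The same applies to $Q_z(V)$ and to the product law.

Fix $w$ and $\varepsilon>0$. The variable $S_w^c(0)$ is a function of $X_w$. Choose a bounded continuous $f$ and then, by (K3), an $a\in\mathcal G$ such that
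$$\|S_w^c(0)-f(X_w)\|_2<\varepsilon,\qquad\|E\{f(X_w)-\langle a,G(Y_w)\rangle\mid Y_w\}\|_2<\varepsilon.$$
With $f$ and $a$ held fixed, both norms are continuous in $w$. For the first, use Assumption 2 and dominated convergence. For the second, write the expression in braces as $\check f(X_w)$, with $\check f$ bounded. The squared norm equals
$$\sup_{|k|\le\sup|\check f|}E\{2\check f(X_w)k(Y_w)-k(Y_w)^2\},$$
where $k$ ranges over measurable functions. This is Lipschitz in the law of $X_w$ for total variation.

By compactness and (11), there is a finite subset of $\mathcal G$ that contains, for each $w$, an $a$ with $\|h^\top S_w-\langle a,G(Y_w)\rangle\|_2<2\varepsilon$. By (3), the right side of (5) equals
$$E(h^\top S_w)^2-\operatorname{var}\{h^\top S_w-\langle a,G(Y_w)\rangle\}-\lambda\|a\|^2.$$
This is at least $E(h^\top S_w)^2-4\varepsilon^2-\lambda C_\varepsilon$, which proves (12).

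*Conclusion.* Put $S=N^{-1/2}\sum_iS_i$. By (3), $\operatorname{cov}(Z,S)=H$. Therefore
$$0\preceq\operatorname{var}(Z-S)=(\mathcal I-H)-(H-\Omega).$$
Since $H\succeq\Omega$, (12) forces $\mathcal I-H$, $H-\Omega$ and $\operatorname{var}(Z-S)$ to tend to zero. Part (iv) follows from (9) and (10). ∎

## Appendix B - Proofs of the complementary results

**Proof of Corollary 1.** The vector $W_i$ involves neither $\alpha_i$ nor the between coordinates. Lemmas 1, 2 and 5, the case $T\to\infty$ of Lemma 4, and Parts 1–4 apply after deleting the between terms.

For constant $T$, Lemma 4 needs two changes. First, the analytic function is considered on the hyperplane $\sum_ty_t=0$. This hyperplane contains every $W_i(\xi)$, and the support of $W_i$ has nonempty interior in it. Second, Lemma 3(b) is applied to
$$W_{it}-W_{iT}=\eta_{it}-\eta_{iT},\qquad t<T.$$
This vector is a linear function of $W_i$, so it inherits the hypothesis of the lemma by (K3). It has $T-1\ge2$ components. Its common term $-\eta_{iT}$ is an increasing function of $1-U_{iT}$ and plays the role of $\alpha_i$. The lemma gives $W_i(h)=0$, contradicting the second rank condition. ∎

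**Proof of Proposition 1.** We use gaps in a Fourier transform, a device known from reconstruction from higher-order correlations (Jaming and Kolountzakis, 2003).

Take a nonzero real even function whose Fourier transform is smooth and supported in $[-1/2,1/2]$. Square it, normalize it, and convolve it with a centered normal density. The result is a positive even Schwartz density $g$ whose characteristic function $\hat g$ is supported in $[-1,1]$. With $L=T+2$, the functions
$$g_\pm(y)=g(y)\{1\pm\tfrac12\cos(Ly)\}$$
are distinct positive densities. Their characteristic functions agree near zero, so both have mean zero and the same variance.

Let $x_{it}=z_i=1$. Let $b$ consist of the quantile functions of $g_+$ and $g_-$, and let $c$ be that of $g$. The components of $b$ are distinct and increasing, with mean zero and equal variances, so they are linearly independent. Assumption 1(i)–(iv) thus holds at $\phi=1$, for both $\theta=(1,0)$ and $\theta=(0,1)$.

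The two characteristic functions of $Y_i$ are
$$\hat g\Big(\sum_ts_t\Big)\prod_t\big\{\hat g(s_t)\pm\tfrac14\hat g(s_t-L)\pm\tfrac14\hat g(s_t+L)\big\}.$$
Expand the product, indexing its terms by $k\in\{-1,0,1\}^T$. A term is nonzero only if $|\sum_ts_t|\le1$ and $|s_t-k_tL|\le1$ for every $t$. Then $L|\sum_tk_t|\le T+1$, so $\sum_tk_t=0$. The number of nonzero $k_t$ is therefore even, and the sign cancels. The two distributions coincide. ∎
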